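\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A sharp Hill coefficient threshold for chaos induced by weak noise in stochastic models of multicellular clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the network of repressilators with quorum sensing and multiplicative noise introduced by Mari\~no, M\'iguez and Zaikin, and ask whether the noise can itself be the source of chaos. In the regime of strong promoters and long-lived proteins, we prove that arbitrarily weak noise can produce a positive Lyapunov exponent if and only if the Hill coefficient satisfies $m\ge2$. Chaos occurs for an open set of protein degradation rates next to an explicit resonance, where two rates coincide and the third is $k$ times larger, with $k+1/k=m^2-1-2/m$. The result holds for any number of cells and any fixed strength of the quorum sensing. For $m=2$, the same network without noise has a globally stable equilibrium. The mechanism is a nearly neutral heteroclinic cycle, along which the linearised dynamics reduces to a product of random $2\times2$ matrices whose mean is exactly a shear.
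\end{abstract}

\noindent{\bf Keywords:} repressilator; quorum sensing; noise-induced chaos; Lyapunov exponent; heteroclinic cycle.

\section{Introduction}

Engineered gene circuits work in a fluctuating environment, and it matters whether the fluctuations only blur their behaviour or change its nature. The standard test case is the repressilator \cite{EL}, a ring of three genes in which each represses the next. Without noise, an isolated repressilator obeys a Poincar\'e--Bendixson theorem and cannot be chaotic \cite{MPS}. Repressilators that communicate by quorum sensing \cite{GES} do display chaos in simulations \cite{Ullner}.

Mari\~no, M\'iguez and Zaikin \cite{MMZ} put multiplicative Wiener noise on every species of the coupled model, as a basis for Bayesian parameter estimation. From a comparison of phase portraits, they concluded that the deterministic chaos survives the noise. In this paper we ask the converse question: can this noise {\em create} chaos, and how cooperative must the repression be? By chaos we mean a positive top Lyapunov exponent, i.e., exponential growth of an infinitesimal error in the initial state under a fixed realisation of the noise.

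We answer the question for strong promoters and long-lived proteins. For every Hill coefficient $m\ge2$, which includes the value $2$ of \cite{EL} and the value $2.6$ of \cite{MMZ}, every sufficiently weak noise gives chaos on an open set of degradation rates. For $m<2$, weak noise gives a negative exponent. At $m=2$ the chaotic network does not even sustain oscillations once the noise is removed.

The phenomenon is a form of shear-induced chaos \cite{LY}. Positive exponents under white noise have been proved for a limit cycle on a cylinder \cite{ELR}, for the Hopf normal form \cite{CE,Bax}, and for weakly damped conservative systems \cite{BG,Bax26,BBPS}. The closest result for a high-dimensional dissipative model is that of Lian, Liu, Lu and Zhang \cite{LLLZ}, who construct Navier--Stokes equilibria with a strongly twisting Hopf bifurcation and reduce the exponent to that of the normal form. Our mechanism is not local. The stationary law escapes towards a heteroclinic cycle of May--Leonard type \cite{ML}, and the period of the clock diverges. Such cycles occur in repressilators with auto-activation \cite{Mul} and can become chaotic under periodic forcing \cite{AHL}. We know of no earlier proof that white noise makes them, or the repressilator, chaotic.

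Section \ref{sModel} describes the model and its reduction to three variables. The main result is stated in Section \ref{sMain} and proved in Section \ref{sAnalysis}, and Section \ref{sConc} concludes. The reduction is justified in the Appendix.

\section{Intercellular network model}\label{sModel}

\subsection{Stochastic repressilator with quorum sensing}

Cell $i\in\{1,\dots,N\}$ contains three mRNAs $a_i,b_i,c_i$, three proteins $A_i,B_i,C_i$ and an autoinducer $S_i$. The noise-free equations are
\begin{align*}
\dot a_i&=\frac{\alpha}{1+C_i^m}-a_i, & \dot A_i&=\beta_a(a_i-A_i),\\
\dot b_i&=\frac{\alpha}{1+A_i^m}-b_i, & \dot B_i&=\beta_b(b_i-B_i),\\
\dot c_i&=\frac{\alpha}{1+B_i^m}+\frac{\kappa S_i}{1+S_i}-c_i, & \dot C_i&=\beta_c(c_i-C_i),
\end{align*}
$$\dot S_i=k_{s1}B_i-(k_{s0}+\eta)S_i+\frac{\eta Q}{N}\sum_{l=1}^N S_l .$$
The stochastic model adds to the equation of each concentration $y$ an It\^o term $\sigma y\,dW^y$, with independent standard Wiener processes $W^y$. For $N=2$ this is the model of \cite{MMZ}, with equal noise factors as in their simulations. Throughout, $N\ge1$, $m\ge1$, $\kappa,\eta\ge0$, $k_{s0},k_{s1}>0$ and $Q\in[0,1]$ are arbitrary but fixed.

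In logarithmic coordinates the noise is additive. By Lemma \ref{lStat} in the Appendix, there is a unique stationary law, and the Jacobian of the drift is integrable. Hence the derivative $\Phi_t$ of the solution with respect to its initial state has an almost surely (a.s.) constant growth rate
$$\lambda=\lim_{t\to\infty}t^{-1}\log\|\Phi_t\|=\inf_{t>0}t^{-1}\E\log\|\Phi_t\|.$$
The same lemma shows that the limit is unchanged in the original coordinates.

\subsection{Strong promoters and long-lived proteins}

We parametrise the model by $r\in(0,\infty)^3$ and small $\eps,\beta,\rho>0$, through
$$\sigma=\eps\sqrt\beta,\qquad(\beta_a,\beta_b,\beta_c)=\beta\,(r_1',r_2',r_3'),\qquad r_j'=r_j-\eps^2/2,\qquad\alpha=\rho^{-(m+1)}.$$
Multiply concentrations by $\rho$ and time by $\beta$. The mRNAs $x_j$ and proteins $X_j$ of one cell, with $j$ taken modulo 3, then satisfy
\begin{equation}\label{eFull}
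\begin{gathered}
dx_j=\beta^{-1}(F_j-x_j)dt+\eps x_jd\tilde W_j,\qquad dX_j=r_j'(x_j-X_j)dt+\eps X_jdW_j,\\
F_j=\frac1{\rho^m+X_{j-1}^m}+{\bf 1}_{j=3}\frac{\kappa\rho S}{\rho+S}.
\end{gathered}
\end{equation}
Setting $\rho=0$ and $x_j=F_j$, and writing $\xi_j=\log X_j$ plus a suitable constant, we obtain the {\em reduced model} and its linearisation,
\begin{align}
d\xi_j&=(P_j-r_j)dt+\eps\,dW_j,\qquad P_j=e^{z_j},\quad z_j=-\xi_j-m\xi_{j-1},\label{eRed}\\
\dot v_j&=-P_j(v_j+mv_{j-1}).\label{eLin}
\end{align}
The $P_j$ form a stochastic Lotka--Volterra system. Define
$$g_j=r_j+mr_{j-1},\qquad\Delta=\Delta(r)=\sum_j\frac{r_j}{g_j}-1.$$
Expanding both sides verifies the identity
\begin{equation}\label{eId}
\prod_j\frac{m^2r_j-r_{j-1}}{g_j}=1-(m^3+1)\Delta .
\end{equation}

\begin{proposition}\label{pRed}
For each compact set of rates $r$ there is $\eps_1>0$ with the following property. If $0<\eps<\eps_1$ and $\Delta(r)>0$, then \eqref{eRed} has a unique stationary law, and the top exponent $\lambda_0$ of \eqref{eLin} satisfies
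$\lambda_0=\lim_{\beta\to0}\lim_{\alpha\to\infty}\lambda/\beta$.
\end{proposition}
The proof is in the Appendix.

\section{Main result}\label{sMain}

We call the network {\em chaotic} at $(r,\eps)$ if, for every small enough $\beta$, we have $\lambda>0$ for all large enough $\alpha$. We call it {\em contracting} if the same holds with $\lambda<0$.

\begin{theorem}\label{tMain}
\begin{itemize}
\item[(i)] Let $m\ge2$, let $k\ge1$ solve
\begin{equation}\label{eRes}
k+\frac1k=m^2-1-\frac2m,
\end{equation}
and put $r^*=(k,1,1)$. For every sufficiently small $\eps>0$ there is a neighbourhood of $r^*$ in which the network is chaotic whenever $\Delta(r)>0$.
\item[(ii)] Let $m<2$. For each compact set of rates there is $\eps_0>0$ such that the network is contracting on that set for all $0<\eps<\eps_0$.
\item[(iii)] Let $\eps=0$, and let either $m<2$, or $m=2$ and the $r_j$ be not all equal. For small $\beta$ and large $\alpha$, the network has a globally asymptotically stable equilibrium.
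\end{itemize}
\end{theorem}

\begin{remark}
The number $\Delta(k',1,1)$ has the sign of $k'+1/k'-(m^2-1-2/m)$. So $\Delta(r^*)=0$, and (i) applies to $(k',1,1)$ for $k'$ slightly above $k$. The pattern $\beta_a>\beta_b=\beta_c$ is the one used in \cite{MMZ}. For $m=2.6$ we get $k\approx4.78$.
\end{remark}

\begin{remark}
For $m=2$, part (iii) shows that the chaos in (i) is due to the noise alone. For $m>2$ the same follows from \cite{MPS} when $\kappa=0$. The limit $\lambda_0$ does not depend on $\kappa$ or $N$.
\end{remark}

\section{Analysis}\label{sAnalysis}

\subsection{Notation}\label{ssNot}

Until Section \ref{ssEnd}, $m\ge2$, $\eps\le1$ and $r$ lies in a small neighbourhood of $r^*$. The letters $c,C$ now denote positive constants, independent of $r$ and of the initial state. Put
$$\gamma_j=g_j/g_{j-1},\qquad\mu_j=m-\gamma_j.$$
The product $\mu_1\mu_2\mu_3$ equals the left-hand side of \eqref{eId}. At $r^*$ we have $g=(k+m,1+mk,1+m)$ and
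\begin{equation}\label{eMu}
\mu_1=\frac{m^2-k}{m+1}>0,\qquad\mu_2=\frac{m^2-1}{k+m}>0,\qquad\mu_1\mu_2\mu_3=1.
\end{equation}
Let $Y_j(t)=\int_0^tP_j\,ds$ and $\zeta_j(t)=z_j(0)+g_jt-\eps(W_j+mW_{j-1})(t)$. Then
\begin{equation}\label{eY}
z_j=\zeta_j-Y_j-mY_{j-1},\qquad Y_j(t)=\log\Big(1+\int_0^te^{\zeta_j-mY_{j-1}}ds\Big).
\end{equation}
Since $Y_j\ge0$, Eqs. \eqref{eY} and \eqref{eLin} give the crude bound
\begin{equation}\label{eCrude}
|Y(t)|+|z(t)|+\Big|\log\frac{|v(t)|}{|v(0)|}\Big|\le C\Big(1+|z(0)|+t+\sup_{s\le t}|W(s)|\Big).
\end{equation}

A {\em fluid path} solves \eqref{eY} with $W=0$ and with $\log(1+\int_0^te^\phi)$ replaced by $\sup_{[0,t]}\phi^+$. Thus $z\le0$, and $Y_j$ increases only when $z_j=0$. All coordinates rise until one reaches $0$. Unless all three do so together, the rest of the path is determined as follows. While $z_j=0$, the coordinate $z_{j+1}$ falls at rate $\mu_{j+1}g_j$, and $z_{j-1}$ rises at rate $g_{j-1}$. When $z_{j-1}$ reaches $0$ it stays there, and $z_j$ starts to fall. We call this event the {\em handover} from $j$ to $j-1$. These spirals, and their stability condition $\mu_1\mu_2\mu_3<1$, are known from reflected Brownian motion in an octant \cite{BEK,BDH}.

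We measure the size of a spiral by $L=\sum_j\xi_j/g_j$, for which
\begin{equation}\label{eL}
L(t)-L(0)=\sum_j\frac{Y_j(t)+\eps W_j(t)}{g_j}-(1+\Delta)t .
\end{equation}
At $r^*$, $L$ is constant along a spiral. It is also positive: at a handover $(\xi_{j+1},\xi_{j-1},\xi_j)=x(1,-m,m^2)$ with $x>0$, so $L=x(1/g_{j+1}+m\mu_j/g_j)$.

\subsection{Two preliminary results}

The first lemma will show that, at resonance, the handovers push the spiral outwards. At $r=r^*$ define
$$\bar K_j=\log\int_{\mathbb R}e^{g_js}\Big(1+\frac{e^{g_{j-1}s}}{g_{j-1}}\Big)^{-m}ds=\log\frac{g_{j-1}^{\gamma_j-1}\,\Gamma(\gamma_j)\Gamma(\mu_j)}{\Gamma(m)} .$$

\begin{lemma}\label{lGamma}
If $m>2$, then $\sum_j\bar K_j/g_j>0$.
\end{lemma}
\noindent{\bf Proof.} After a shift of index, the sum equals $\sum_jg_j^{-1}\log[\Gamma(1+\gamma_j)\Gamma(\mu_j)/\Gamma(m)]$. By Euler's product, the $j$-th logarithm is
$$-\sum_{n\ge0}\log\Big(1-\frac{\gamma_j(1-\mu_j)}{(n+1)(n+m)}\Big)\ge\gamma_j(1-\mu_j)\sum_{n\ge0}\frac1{(n+1)(n+m)} .$$
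So it suffices to prove positivity of
\begin{equation}\label{eS}
\sum_j\frac{1-\mu_j}{g_{j-1}}=\frac{(1-\mu_1)(1-\mu_3\gamma_3)}{g_3}+\frac{1-\mu_2}{g_1}\Big(1-\frac1{\mu_2\gamma_2}\Big),
\end{equation}
where we used $\mu_1\mu_2\mu_3=1$. By \eqref{eRes}, $m^2-k=1+2/m+1/k<m+1$, hence $\mu_1,\mu_2<1$. Next, $\mu_j\gamma_j-1$ has the sign of $(m-2)-(\gamma_j-1)^2/\gamma_j$. We have
$$m-2=\frac{m(k-1)^2}{k(m+1)^2},\qquad\frac{(\gamma_2-1)^2}{\gamma_2}=\frac{(m-1)(k-1)^2}{k(m+1)^2},\qquad\frac{(\gamma_3-1)^2}{\gamma_3}=\frac{m^2(k-1)^2}{(m+1)(1+mk)} .$$
The first two formulas use \eqref{eRes}, which gives $g_1g_2=k(m+1)^2(m-1)$. The second quantity is smaller than the first, and the third is larger. Thus $\mu_2\gamma_2>1>\mu_3\gamma_3$, and \eqref{eS} is positive. \qed

\medskip
The second lemma describes a noisy handover. For $D\ge1$ put
$$U(t)=-D+g_{j-1}t-\eps(W_{j-1}+mW_{j+1})(t),\qquad V(t)=g_jt-\eps(W_j+mW_{j-1})(t).$$
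Let $\tau$ be the first zero of $U$, let $I(t)=\int_0^te^Uds$, and define
$$J=\int_0^\infty\frac{e^V}{(1+I)^m}dt,\qquad K=\log J-V(\tau),\qquad\chi=\frac mJ\int_0^\infty\frac{I\,e^V}{(1+I)^{m+1}}dt\in(0,m).$$

\begin{lemma}\label{lHand}
The variables $K$ and $\log(m-\chi)$ are bounded in every $L_p$, uniformly in $D,r,\eps$. For small fixed $\eps$, as $D\to\infty$ and $r\to r^*$, the pair $(K,\chi)$ converges in law to a pair $(K_j,\chi_j)$ with
$$\E\chi_j=\gamma_j,\qquad{\rm Var}\,\chi_j\ge c\eps^2,\qquad\|\chi_j-\gamma_j\|_p+\|K_j-\bar K_j\|_p\le C_p\eps .$$
Here $\gamma_j$ is evaluated at $r^*$, and $c,C_p$ do not depend on $\eps$.
\end{lemma}
\noindent{\bf Proof.} We first show that $\Omega=\sup_{t\ge0}|W(t)-W(\tau)|/(1+|t-\tau|)^{2/3}$ has uniformly Gaussian tails. For $t\ge\tau$ this follows from the strong Markov property. For $t\le\tau$, fix $n\ge1$ and let $O_l$ be the oscillation of $W$ on $[(l-n)^+,l+1]$. If $\tau\in[l,l+1)$, then $|U((l-n)^+)|\le C(n+O_l)$, and $U((l-n)^+)$ is independent of $O_l$. The walk $U(0),U(1),\dots$ has positive drift, so it visits an interval of length $x\ge1$ at most $Cx$ times on average. Summing over $l$,
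$$\Prob\big({\rm osc}_{[(\tau-n)^+,\tau]}W>x\big)\le C\,\E[(n+O){\bf 1}_{O>x}],$$
where $O$ is the oscillation of $W$ on $[0,n+1]$. Taking $x=yn^{2/3}$ and summing over $n$ proves the claim.

Now $U(\tau+s)$ and $V(\tau+s)-V(\tau)$ differ from $g_{j-1}s$ and $g_js$ by at most $C\eps\Omega(1+|s|)^{2/3}$. The unperturbed integrand decays exponentially in both directions, because $0<\gamma_j<m$. Young's inequality for the upper bounds, and restriction to $[\tau,\tau+1]$ for the lower bounds, give
$$|K|+|\log(m-\chi)|\le C(1+(\eps\Omega)^3).$$
This proves the first assertion. In the unperturbed integral over $\mathbb R$, the ratio $I/(1+I)$ has the Beta$(\gamma_j,\mu_j)$ law, with mean $\gamma_j/m$. So at $r^*$, on $\{\eps\Omega\le1\}$, the same comparison gives
$$|K-\bar K_j|+|\chi-\gamma_j|\le C(\eps\Omega+e^{-cD}).$$

For $D>D'$, restart all integrals when $U$ first reaches $-D'$. This yields a copy of the pair with parameter $D'$. Since $\Omega$ is tight and the time from the restart to $\tau$ diverges, the two pairs differ by $o(1)$ in probability as $D'\to\infty$, uniformly in $D$ and $r$. For fixed $D'$ the law is continuous in $r$. Hence the limit exists, and it satisfies the stated $L_p$ bounds.

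For the mean, note that $\chi=\partial_D\log J$ and $\E V(\tau)=g_j\E\tau=\gamma_jD$. Therefore $\int_1^D\E\chi\,dD'=\gamma_jD+O(1)$, which forces $\E\chi_j=\gamma_j$.

For the variance, note that $W_j$ does not enter $U$. So $Z=W_j(\tau+1)-W_j(\tau)$ is standard Gaussian and independent of the remaining randomness. We have
$$-\partial_Z\chi=\eps m\,{\rm Cov}\Big(\min\{(t-\tau)^+,1\},\ \frac{I}{1+I}\Big),$$
where $t$ has density $e^V(1+I)^{-m}/J$. Both functions are nondecreasing, so the covariance is nonnegative. On $\{\eps\Omega\le1\}$ it is at least $c$, as one sees by comparing $[\tau,\tau+\frac12]$ with $[\tau+1,\tau+2]$. Gaussian integration by parts gives $|\E Z\chi|\ge c\eps$, and the variance bound follows. \qed

\subsection{One revolution of the clock}

From now on $\eps$ is small and fixed, and constants may depend on it. For a small $\delta>0$, define the cones
$${\cal C}_j=\{z:\ D:=-z_{j-1}>0,\ |z_j|\le\delta D,\ |z_{j+1}+D|\le\delta D\}.$$
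On ${\cal C}_j$ define the {\em amplitude} $H=L+z_j/g_j$. It is comparable to $D$ and to $|z|$, because $L>0$ on the axis of the cone.

A {\em passage} starts at a point of ${\cal C}_j$, with time and $W$ reset to zero. It lasts the time $T\asymp D$ that the fluid path from this point needs to reach the axis of ${\cal C}_{j-1}$. It is {\em good} if $\eps|W(t)|\le\delta'(D+t)$ for all $t\ge0$, where $\delta'\ll\delta$ is fixed. In this condition, and in the definition of $(K,\chi)$, we continue $W$ beyond $T$ by an independent Wiener process. A {\em revolution} consists of three passages, from ${\cal C}_1$ through ${\cal C}_3$ and ${\cal C}_2$ back to ${\cal C}_1$. It is good if all three are good. Otherwise it {\em fails}, and stops at the end of the first passage that is not good.

The adjoint of \eqref{eLin} is $\dot n_j=P_jn_j+mP_{j+1}n_{j+1}$. We fix a positive solution $n$ of it, and a nonzero solution $v$ of \eqref{eLin} with $n\cdot v=0$. We call $v$ {\em aligned} if $|v_1|\le C_1(|v_2|+|v_3|)$, for a constant $C_1$ chosen below.

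\begin{lemma}\label{lRev}
There are $H_0$ and a function $\ell$, with $\ell(v)-\log|v|$ bounded on aligned vectors, such that the following holds for $r$ near $r^*$ with $\Delta\ge0$. Start a revolution at amplitude $H\ge H_0$. Let $v'$ be the final vector, and let $H'$ be the final amplitude if the revolution is good and $0$ otherwise.
\begin{itemize}
\item[(a)] The revolution lasts between $cH$ and $CH$, and fails with probability at most $Ce^{-cH}$. If it is good, then $cH\le H'\le CH$ and $v'$ is aligned.
\item[(b)] $c-C\Delta H\le\E(H'-H)\le C-c\Delta H$, and $\E(H'-H)^2\le C(H+\Delta^2H^2)$.
\item[(c)] If the initial vector $v$ is aligned, then $(\ell(v')-\ell(v)){\bf 1}_{\rm good}$ has mean at least $c$ and second moment at most $C$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.} (a) A passage is good with probability at least $1-Ce^{-cD}$. Consider a good one. As long as $Y_{j+1}\le1$, Eq. \eqref{eY} determines first $Y_{j-1}$ and then $Y_j$, and shows that $z$ is within $C\delta'D+C\log D$ of the fluid path for $t\ge1$. In particular $z_{j+1}\le-cD$, which also holds for $t\le1$ because $z_{j+1}\le\zeta_{j+1}$. So $Y_{j+1}$ does not reach $1$ before $T$, and the passage ends in ${\cal C}_{j-1}$ at a comparable amplitude. Moreover, up to errors $O(e^{-cD})$,
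\begin{equation}\label{ePass}
Y_{j+1}(T)=0,\qquad Y_{j-1}=\log(1+I)\ \mbox{ on }[0,T],\qquad Y_j(T)=z_j(0)+\log J .
\end{equation}
The last formula uses that $z_j(0)+\log J\ge cD$, and that the part of $J$ beyond $T$ is relatively $O(e^{-cD})$.

The coordinates of $n$ increase, and $\frac d{dt}|n|_1\le(1+m)(\dot n_{j-1}+P_{j+1}|n|_1)$. Over a good passage, therefore,
$$|n(T)|_1\le2|n(0)|_1+Cn_{j-1}(T),\qquad n_{j-1}(T)\ge n_{j-1}(0)+n_j(0),$$
where the second inequality uses $Y_j(T)\ge1$. Applying both for $j=1,3,2$ gives $|n|_1\le C_1n_1$ at the end of the revolution. As $n\cdot v=0$, the vector $v'$ is aligned.

(b) Insert \eqref{ePass} into \eqref{eL}, using $\log J=V(\tau)+K$, $U(\tau)=0$ and $Y_{j-1}(T)=U(T)-z_{j-1}(T)-mY_{j+1}(T)$. We find that a good passage changes the amplitude by
\begin{equation}\label{eAmp}
K/g_j-\Delta\cdot T+{\cal M}+O(e^{-cD}).
\end{equation}
Here ${\cal M}$ is a linear combination of $W(T)$ and $W(\tau)$, with mean zero and variance $O(D)$. Passages that are not good contribute exponentially little to the moments. Hence (b) follows from Lemma \ref{lHand} once we know that
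\begin{equation}\label{eOut}
\textstyle\sum_j\E K_j/g_j>0 .
\end{equation}
For $m>2$ and small $\eps$, this follows from Lemmas \ref{lGamma} and \ref{lHand}.

For $m=2$, take $r=r^*=(1,1,1)$ and let $s=\sum_jP_j$. Without noise, $\dot s=s(3-s)$ and $\dot L=s/3-1$, so $\hat H=L+\frac13\log s$ is conserved \cite{ML}. With noise, It\^o's formula gives $\hat H$ the drift $\eps^2s^{-2}\sum_jP_jP_{j-1}\ge0$. In a good passage with $\eps\Omega\le1$, both $P_j$ and $P_{j-1}$ lie between two positive constants on $[\tau,\tau+1]$. So $\E[\hat H(T)-\hat H(0)]\ge c$. On the cones $\hat H=H+O(e^{-cD})$. Letting $D\to\infty$ in \eqref{eAmp}, and using \eqref{eCrude} for passages that are not good, we obtain $\E K_j>0$.

(c) If the term containing $P_{j+1}$ is deleted from \eqref{eLin}, the system becomes triangular and has a bounded propagator. In a good passage, the deletion therefore causes an error $O(e^{-cD}|v|)$. In the triangular system $v_{j+1}$ is constant and $v_{j-1}+mv_{j+1}$ is proportional to $e^{-Y_{j-1}}$. Solving for $v_j$ and using \eqref{ePass}, we get, up to the same error,
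$$v_j(T)=-mv_{j-1}(0)+\chi\,\big(v_{j-1}(0)+mv_{j+1}(0)\big).$$
On ${\cal C}_j$ use the coordinates $p=v_{j-1}/r^*_{j-1}$ and $d=v_{j+1}/r^*_{j+1}-p$. With all coefficients evaluated at $r^*$, the passage acts as
\begin{equation}\label{eMat}
d\mapsto\frac{\mu_jr_{j-1}}{r_j}\,d+\frac{\chi-\gamma_j}{r_j}\,(g_{j-1}p+mr_{j+1}d),\qquad p\mapsto p+d .
\end{equation}
This matrix is bounded, and its determinant is a constant multiple of $m-\chi$.

Let $H\to\infty$ and $r\to r^*$. The matrix of a revolution converges in law to the product $M$ of three maps \eqref{eMat} with independent $\chi_1,\chi_3,\chi_2$. By \eqref{eMu} and Lemma \ref{lHand}, in the coordinates $(d,p)$,
$$M=\begin{pmatrix}1&0\\ \varsigma&1\end{pmatrix}+R,\qquad\varsigma>0,\quad\E R=0,\quad\E\|R\|^q\le C_q\eps^q,\quad\E R_{12}^2\ge c\eps^2,$$
with constants independent of $\eps$. Indeed, $R$ is multi-affine in the centred variables $\chi_j-\gamma_j$ with no constant term, and the linear part of $R_{12}$ has positive coefficients.

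We now use the scaling of \cite{DG,PW}. For the system $du=w\,dW$, $dw=u\,dt$, the direction of $(u,w)$ has a unique stationary law on the projective line, and the top exponent is $\pi/(2^{1/3}3^{1/6}\Gamma(1/3)^2)>1/4$ \cite{PW,AX}. Let ${\cal D}=u\partial_w+\frac12w^2\partial_u^2$ be its generator, let ${\cal P}_t$ be its semigroup, and put $\psi={\cal D}\log|(u,w)|$. By unique ergodicity, $t_0^{-1}\int_0^{t_0}{\cal P}_t\psi\,dt\ge1/4$ everywhere for some $t_0$. Hence
$$\Theta=\log|(u,w)|+\int_0^{t_0}(1-t/t_0)\,{\cal P}_t\psi\,dt\qquad\mbox{satisfies}\qquad{\cal D}\Theta\ge1/4.$$
The integral is a smooth function of the direction.

Put $h=(\varsigma^2\E R_{12}^2)^{1/3}\asymp\eps^{2/3}$ and $(u,w)=(\varsigma d/h,\,p)$, and define $\ell(v)=\Theta(u,w)$. Under $M$, a unit vector $(u,w)$ receives the increment
$$\big(R_{11}u+\varsigma h^{-1}R_{12}w,\ \ hu+h\varsigma^{-1}R_{21}u+R_{22}w\big).$$
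Its mean is $(0,hu)$, its second-moment matrix is ${\rm diag}(hw^2,0)+O(h^{3/2})$, and its $q$-th moment is $O(h^{q/2})$. The increment exceeds $1/2$ with probability smaller than any power of $h$. On that event, $\Theta$ changes by at most $C\log(1/h)+\sum_j|\log(m-\chi_j)|$. Taylor's formula thus shows that the mean change of $\Theta$ is
$$h\,{\cal D}\Theta+O(h^{3/2})\ge h/5$$
for small $\eps$, uniformly in the direction.

It remains to return to finite $H$. If $\prod(m-\chi)\ge e^{-\sqrt H}$, the errors $O(e^{-cH}|v|)$ are negligible for aligned $v$, and $|\ell(v')-\ell(v)|\le C+\sum|\log(m-\chi)|$. The opposite event has probability smaller than any power of $1/H$, and there \eqref{eCrude} gives the bound $CH$. So the second moment is bounded, and the lower bound on the mean passes to large $H$ and $r$ near $r^*$. \qed

\subsection{Positivity of the exponent}

After a failure, or when the amplitude becomes small, the trajectory must be brought back to the cycle.

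\begin{lemma}\label{lRec}
From any state $z$ there is a stopping time, with $L_2$ norm at most $C_2(1+|z|)$, at which a good revolution ends with amplitude at least $2H_0$. The constant $C_2$ depends on $H_0$ but not on $r$.
\end{lemma}
\noindent{\bf Proof.} Let $x=|z(0)|\to\infty$, and divide space and time by $x$. The rescaled noise tends to zero locally uniformly in probability. For $1\le t\le t'=O(x)$, restricting the integral in \eqref{eY} to $[t-1,t]$ gives $z_j(t)\le o(x)$, and then $Y_j(t')-Y_j(t)\le g_j(t'-t)+o(x)$. So the rescaled paths started at time $1$ are tight, and by \eqref{eY} their limits are fluid paths. A fluid path reaches the origin or the axis of ${\cal C}_1$ within a bounded time. Hence, for some $C_*$ and with probability tending to one, the process enters ${\cal C}_1$ or halves its norm before time $C_*x$.

Fix a large $x_0$ and proceed in stages. If $|z|\ge x_0$, wait until the process enters ${\cal C}_1$, halves its norm, or has run for time $C_*|z|$. In the first case, append a revolution. If $|z|<x_0$, wait one time unit, and append a revolution if the state is then in ${\cal C}_1$ with norm in $[x_0,2x_0]$. Stop at the first good revolution.

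Let $z'$ be the state after a stage. If $|z|\ge x_0$, then \eqref{eCrude} and the first paragraph give $\E[|z'|^2;\mbox{ not stopped}]\le|z|^2/2$. If $|z|<x_0$, then $\E|z'|^2$ is bounded, and by ellipticity the probability of stopping is bounded below. So there are $C'<\infty$ and $\varrho<1$ with
$$\E[|z'|^2+C';\mbox{ not stopped}]\le\varrho\,(|z|^2+C')\qquad\mbox{for all }z.$$
The duration of the $l$-th stage therefore has $L_2$ norm at most $C\varrho^{l/2}(1+|z|)$. Summing over $l$ completes the proof. \qed

\medskip
We call this procedure a {\em recovery}. By \eqref{eCrude}, the change of $\log|v|$ during a recovery and the final amplitude obey the same kind of $L_2$ bound.

\begin{theorem}\label{tPos}
Let $m\ge2$ and let $\eps>0$ be small. If $r$ is close enough to $r^*$ and $\Delta(r)>0$, then $\lambda_0>0$.
\end{theorem}
\noindent{\bf Proof.} Fix the initial state, begin with a recovery, and divide the subsequent time into steps. If $H\ge H_0$, a step is a revolution, followed by a recovery if it fails. If $H<H_0$, a step is a recovery. Every step then starts in ${\cal C}_1$ with an aligned vector. Let $t_l$ be the starting time of step $l$, and let $H_l$ be the amplitude at that time ($l\ge1$).

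Lemmas \ref{lRev} and \ref{lRec} give a constant $c_0>0$ such that the conditional mean increment of $\ell(v)$ over a step is at least
\begin{equation}\label{eGain}
3c_0-Ce^{-cH}\quad\mbox{if }H\ge H_0,\qquad-C\quad\mbox{if }H<H_0 .
\end{equation}
To pay for the losses at moderate amplitude, we use the increasing function
$$f(H)=\int_0^H\log^+\frac1{\Delta x}\,dx\le\frac1\Delta .$$
Since $f(x)+x\log x$ is convex, $f(H')\ge f(H)+f'(H)(H'-H)-(H'-H)^2/H$. Also $\Delta Hf'(H)\le1$. So for $H_0\le H\le\Delta^{-2}$, Lemma \ref{lRev}(b) shows that the mean increment of $f$ is at least
\begin{equation}\label{eF}
cf'(H)-C_3 .
\end{equation}
This also holds for $H>\Delta^{-2}$ and small $\Delta$, because then a good revolution leaves $f$ unchanged, and a failure costs at most $H$. For $H<H_0$, the increment is at least $H_0f'(2H_0)$.

None of these constants depends on $\Delta$, whereas $f'\to\infty$ on bounded sets as $\Delta\to0$. By \eqref{eGain} and \eqref{eF}, for small $\Delta$ the sequence
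$$Z_l=\ell(v(t_l))+\frac{c_0}{C_3}f(H_l)$$
has conditional mean increments at least $c_0$ from every state. Its increments have bounded conditional second moments. The martingale law of large numbers and the boundedness of $f$ give
$$\liminf_{l\to\infty}l^{-1}\log|v(t_l)|\ge c_0\quad\mbox{a.s.}$$
Finally, Lemmas \ref{lRev} and \ref{lRec} give $\E H_{l+1}\le(1-c\Delta)\E H_l+C$ and $\E(t_{l+1}-t_l)\le C(1+\E H_l)$. Hence $\E t_l=O(l)$, and $\liminf t_l/l<\infty$ a.s. by Fatou's lemma. Thus $\limsup t^{-1}\log|v(t)|>0$ a.s., and $\lambda_0>0$. \qed

\subsection{Proof of Theorem \ref{tMain}}\label{ssEnd}

Part (i) follows from Theorem \ref{tPos} and Proposition \ref{pRed}.

Now let $m<2$, or $m=2$ with unequal rates. The Cauchy--Schwarz inequality gives $1+\Delta\ge(\sum r_j)^2/\sum r_jg_j\ge1$. The second inequality is strict if $m<2$, and the first is strict if the rates are unequal. So $\Delta>0$.

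For \eqref{eRed} without noise, put $w=P-r$. Volterra's function ${\cal V}=\sum_j(P_j-r_j\log P_j)$ is proper and satisfies
$$\dot{\cal V}=-\Big(1-\frac m2\Big)|w|^2-\frac m2\Big(\sum_jw_j\Big)^2 .$$
Suppose that $m=2$ and $\dot{\cal V}\equiv0$ along a solution. Differentiating $\sum w_j=0$ gives $\sum(r_j+2r_{j+1})w_j=0$. So $w$ stays on a line, where ${\cal V}$ is strictly convex, and the solution is constant. By LaSalle's principle, in all cases the equilibrium $P=r$ attracts every solution and is the only bounded entire solution. Its characteristic polynomial $\prod(x+r_j)+m^3\prod r_j$ is Hurwitz, because $\prod(r_j+r_{j+1})>m^3\prod r_j$.

(ii) Let $\eps\to0$ while $r$ converges. By Lemma \ref{lTight} the stationary laws of \eqref{eRed} are tight, so they converge to the point mass at the equilibrium. Since $\E P_j=r_j$, the $P_j$ are uniformly integrable. Hence $\limsup\lambda_0\le T^{-1}\log\|e^{T{\cal J}_0}\|$ for every $T$, where ${\cal J}_0$ is the Jacobian at the equilibrium. This is negative for large $T$, and Proposition \ref{pRed} applies.

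(iii) The noise-free network has a compact global attractor in the open orthant. It suffices to show that the attractor contains only one entire solution. Suppose it contains two, along a sequence $(\rho,\beta)\to0$. By Lemma \ref{lTight}, all their concentrations are uniformly bounded above and below, and the proteins are uniformly Lipschitz. Every limit of time shifts is a bounded entire solution of the reduced equation. So the proteins of both solutions converge to the equilibrium uniformly in time.

Normalise the difference of the two protein vectors to have supremum one, and shift time so that its norm at $t=0$ is at least $1/2$. The normalised differences of the mRNAs and autoinducers are bounded, and the quorum sensing term contributes $o(1)$. A subsequence thus converges, in some cell, to a nonzero bounded entire solution of $\dot v={\cal J}_0v$. This contradicts the Hurwitz property. \qed

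\section{Conclusion}\label{sConc}

We have shown that the noise in the multicellular clock of \cite{MMZ} can generate chaos by itself. With strong promoters and long-lived proteins, arbitrarily weak noise can do so exactly when $m\ge2$, which is also the condition for the resonance \eqref{eRes} to have a positive solution. The result is asymptotic. It gives no numerical bounds on $\alpha$, $\beta$ or the width of the chaotic window, and it does not determine the sign of $\lambda$ at the particular values simulated in \cite{MMZ}.

\appendix
\section{Reduction to three variables}

We work in the rescaled variables \eqref{eFull}, with $\rho$ and $\beta$ small and $r_j'\ge r_j/2$. Each concentration dominates a geometric Brownian motion, so solutions are positive and global, even for $\rho=0$. The {\em production ratio} of a species is its production rate divided by its concentration. In logarithmic coordinates, the Jacobian ${\cal J}$ of the drift is bounded by a constant times the sum of these ratios.

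\begin{lemma}\label{lStat}
Let $\eps>0$. For $\rho>0$ the network has a stationary law. For $\rho\ge0$, and for \eqref{eRed}, a stationary law is unique and equivalent to Lebesgue measure. Under it, each production ratio has mean equal to the degradation rate plus $\eps^2/2$, and log-concentrations are a.s. $o(|t|)$.
\end{lemma}
\noindent{\bf Proof.} For $\rho>0$ the $F_j$ are bounded, so all means are bounded in time. An upper bound on the proteins over a unit interval gives a lower bound on the $F_j$ there, and then a lower bound in probability on every species at its end. The laws are thus tight in the open orthant, and a stationary law exists. Uniqueness and equivalence follow from ellipticity. Finally, $d\log y$ is the production ratio minus the stated constant, times $dt$, plus $\eps\,dW^y$. By stationarity $t^{-1}\log y(t)\to0$ in probability, and the ergodic theorem gives both remaining claims. \qed

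\medskip
For $\nu\in(0,1]$ let $G(t)=1+\log(1/\nu)+\sup_{s\le t}(\eps|W(t)-W(s)|-\nu(t-s))$, where $W$ collects all the Wiener processes. For $t\le0$ put $\omega(t)=G(0)+\nu|t|$.

\begin{lemma}\label{lTight}
Let $\Delta>0$. There is $K_0$ such that, for all small $\nu$, stationary solutions of \eqref{eFull} satisfy $|\log X_j(t)|\le K_0\,\omega(t)$ for $t\le0$. The constants are uniform in small $\rho,\beta,\eps$ and locally uniform in $r$. For $\eps=0$ the bound holds for entire solutions with bounded logarithms.
\end{lemma}
\noindent{\bf Proof.} Write $\xi_j=\log X_j$. Variation of constants gives $X_j(t)=\int_{-\infty}^t{\cal K}(t,s)F_j(s)ds$. The kernel is at most $Ce^{-r_j(t-s)+4\omega(s)}$, and it is at least $ce^{-4\omega(s)}$ when $\frac12\le t-s\le1$. Also $\frac12e^{-m\xi_{j-1}^+}\le F_j\le2e^{m\xi_{j-1}^-}$. Hence, with $C$ independent of $\nu$,
\begin{align}
\xi_j(t)&\ge\xi_j(s)-r_j(t-s)-2\omega(s)&&\mbox{for all }s\le t,\label{eA}\\
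\xi_j(t)&\ge-m\xi_{j-1}^+(t)-C\omega(t),\label{eB}\\
\xi_j(t)&\le m\xi_{j-1}^-(s)-r_j(t-s)+C\omega(s)&&\mbox{for some }s\le t.\label{eC}
\end{align}
Here \eqref{eB} uses \eqref{eA} on $[t-1,t]$, and \eqref{eC} uses $\int e^{-\omega}\le1/\nu\le e^\omega$.

Let $y=\xi_j^-(t)>0$. If $\xi_{j-1}(t)\le0$, then $y\le C\omega(t)$, and we take $s=t$. Otherwise take $s$ from \eqref{eC} for the index $j-1$, and put $y'=\xi_{j+1}^-(s)$. Then $t-s\le C(y'+\omega(s))$, and \eqref{eA}--\eqref{eC} give
$$y\le m^2y'-mr_{j-1}(t-s)+C\omega(s),\qquad y'\le m\big(r_j(t-s)-y\big)^++C\omega(s).$$
Eliminating $t-s$ yields $y\le q_jy'+C\omega(s)$, where $q_j=(m^2r_j-r_{j-1})^+/g_j$.

By \eqref{eId}, $q_1q_2q_3<1$. So there are weights $\theta_j>0$ and $q<1$ with $q_j\theta_{j+1}\le q\theta_j$. Put $\phi=\max_j\xi_j^-/\theta_j$. For every $t\le0$ there is then $s\le t$ with
$$\phi(t)\le q\phi(s)+C\omega(s),\qquad\omega(s)-\omega(t)\le C\nu(\phi(s)+\omega(s)).$$
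Choosing $K'$ large and then $\nu$ small, we get $\phi(t)-K'\omega(t)\le\frac{1+q}2(\phi(s)-K'\omega(s))$. The supremum of $\phi-K'\omega$ is finite by Lemma \ref{lStat}, so it is at most $0$. This bounds $\xi_j^-$, and \eqref{eC} then bounds $\xi_j^+$. \qed

\medskip
The next lemma is a version of the Furstenberg--Kifer dichotomy \cite{FK}.

\begin{lemma}\label{lFK}
Let $y_t$ be a stationary diffusion with smooth drift and nondegenerate additive noise, or its time reversal. Let $\dot\Phi_t={\cal J}(y_t)\Phi_t$, $\Phi_0={\rm Id}$, with ${\cal J}$ continuous and integrable, have top exponent $\lambda'$. Assume that no nonzero subspace is invariant under every ${\cal J}(y)$ and consists of vectors that a.s. grow at a rate below $\lambda'$. Then, for each $\delta>0$ and almost every $y$,
$$\sup_{|v|=1}\Prob_y\big(|\Phi_Tv|\le e^{(\lambda'-\delta)T}\big)\to0\qquad(T\to\infty).$$
\end{lemma}
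\noindent{\bf Proof.} Let ${\cal S}$ be the random Oseledets subspace of vectors with rate below $\lambda'$, and let $\varphi(y)=\max_{|v|=1}\Prob_y(v\in{\cal S})$. By compactness, $\sup_v\Prob_y({\rm dist}(v,{\cal S})\le x)$ decreases to $\varphi(y)$ as $x\to0$. Unit vectors at distance at least $x$ from ${\cal S}$ grow uniformly at rate $\lambda'$. So it suffices to show that $\varphi=0$ a.e.

Otherwise L\'evy's zero--one law gives $\varphi(y_n)\to1$ with positive probability, and ergodicity gives $\varphi=1$ a.e. The subspaces $E(y)=\{v:\Prob_y(v\in{\cal S})=1\}$ are then nonzero. They satisfy $\Phi_tE(y_0)\subset E(y_t)$ a.s., with equality by stationarity of the dimension. On the event that the path stays in a given ball, $\|\Phi_t-{\rm Id}\|\le Ct$ for $t\le1$, and $(y_0,y_t)$ has a positive density on the product of the ball with itself. So ${\rm dist}(E(y),E(y'))\le Ct$ for almost all $y,y'$ in the ball. Letting $t\to0$ shows that $E$ is constant, and then that it is invariant under every ${\cal J}(y)$. This contradicts the assumption. \qed

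\medskip
\noindent{\bf Proof of Proposition \ref{pRed}.}

{\em Step 1: the stationary law at $\rho=0$.} Fix $\beta$. The homogeneous equation for the autoinducers has a nonnegative fundamental matrix with mean norm $O(e^{-k_{s0}t/\beta})$, because $Q\le1$. Lemma \ref{lTight} with small $\nu$, and variation of constants, thus give tightness of all log-concentrations as $\rho\to0$. The drifts converge locally uniformly with their derivatives. By Girsanov's theorem, the path laws converge in total variation, locally uniformly in the initial point. Elliptic transition laws are continuous in total variation. Hence the stationary path laws on bounded intervals converge in total variation to a stationary path law for $\rho=0$. The production ratios converge in law and keep the same means (Lemma \ref{lStat}). So they, and ${\cal J}$, are uniformly integrable.

{\em Step 2: the limit $\beta\to0$ for one cell at $\rho=0$.} Let $\lambda_\beta$ be the exponent of this cell, and put $P_j=r_j'x_j/X_j$. Its linearisation in logarithmic coordinates is
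\begin{equation}\label{eSix}
\dot u_j=-\beta^{-1}(F_j/x_j)(u_j+mv_{j-1}),\qquad\dot v_j=P_j(u_j-v_j).
\end{equation}
Take $\nu=1$ in $G$. For $s\le t$, write $\lesssim$ for an inequality up to a factor $e^{C(G(t)+t-s)}$, where $C$ depends only on $m$ and the compact set of rates. As in \eqref{eA}, $X_j(s)\lesssim X_j(t)$. Since $F_j=X_{j-1}^{-m}$, it follows that $F_j(t)\lesssim F_j(s)$, and, as in \eqref{eB}, that $F_j(s)\lesssim X_j(s)$. Variation of constants for $x_j$ then gives
$$P_j(t)=\int_{-\infty}^t\pi_j(t,s)ds,\qquad0\le\pi_j(t,s)\lesssim\beta^{-1}e^{-(t-s)/\beta}.$$
So $P_j(t)\le e^{CG(t)}$ for small $\beta$. Variation of constants on $[s,t]$ now gives $X_j(t)\lesssim X_j(s)$, i.e., $\exp\int_s^tP_j\lesssim1$. We choose $\eps_1$ so small that the variables $e^{CG(t)}$ in this step are square integrable.

These bounds and Lemma \ref{lTight} show that the paths of $\log X$ are tight, and that $x_j/F_j\to1$ locally uniformly in probability. So the proteins converge in law to a stationary solution of \eqref{eRed}. For bounded initial data in \eqref{eSix}, $|u_j|$ is bounded by the larger of its initial value and $m\sup|v|$. Hence $v$ is equi-Lipschitz, $u_j+mv_{j-1}\to0$ at positive times, and $v$ converges to the solution of \eqref{eLin}. The logarithm of the norm of the propagator is at most $C+C\int\sum_jP_j$, which is uniformly integrable. Subadditivity gives $\limsup\lambda_\beta\le\lambda_0$.

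For the lower bound we use the sign structure of cyclic systems, as in \cite{MPS}. Put $(y_1,\dots,y_6)=(u_1,v_1,-u_2,-v_2,u_3,v_3)$ and $y_{l+6}=-y_l$. Then $\dot y_l$ is a positive multiple of $y_{l-1}$ minus a multiple of $y_l$. Start from $u=0$, $v=(1,0,0)$. The solution passes through consecutive phases $l=2,3,\dots$, in which $y_l,\dots,y_{l+5}>0$. Phase $l$ starts with $y_{l-1}=0$ and ends when $y_l$ vanishes. The phases cannot accumulate in finite time, since the solution never vanishes.

At any time, therefore, at most one pair $(u_j,v_j)$ has opposite signs. The other pairs satisfy $\frac d{dt}|v_j|\ge-P_j|v_j|$. For the exceptional pair, $u_j$ vanished at the start $t_0$ of the current phase, and the pair $j-1$ has not been exceptional since. Thus
$$P_j(t)|u_j(t)|\le m\int_{t_0}^t\pi_j(t,s)|v_{j-1}(s)|ds\le m|v_{j-1}(t)|\int_{t_0}^t\pi_j(t,s)e^{\int_s^tP_{j-1}}ds\le e^{CG(t)}|v_{j-1}(t)| .$$
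It follows that
\begin{equation}\label{eLow}
\tfrac d{dt}\log|v|_1\ge-e^{CG(t)} .
\end{equation}
By \eqref{eLow} and the ergodic theorem, $|v(s)|_1\le|v(t)|_1e^{\Lambda(t-s)}$ for $0\le s\le t$, where $\Lambda$ is finite and its law does not depend on $t$ or $\beta$. Inserting this in the first inequality above with $t_0=0$, which holds for every $j$, shows that $|u(t)|/|v(t)|$ is tight as $\beta\to0$, uniformly in $t$.

Fix $T$. We have $\lambda_\beta\ge T^{-1}\inf_l\E\log(|v(lT+T)|_1/|v(lT)|_1)$. For any choice $l=l(\beta)$, the ratio converges in law, along a subsequence, to the growth factor under \eqref{eLin} of a unit vector. This vector and the initial state are jointly independent of the future noise. The matrices in \eqref{eLin} have no common nontrivial invariant subspace, because such a subspace would be invariant under each map $v\mapsto(v_j+mv_{j-1}){\bf e}_j$. By Lemma \ref{lFK}, the limiting ratio exceeds $e^{(\lambda_0-\delta)T}$ with probability tending to one as $T\to\infty$. On the complement we use \eqref{eLow} and the Cauchy--Schwarz inequality. Hence $\lambda_\beta\to\lambda_0$.

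{\em Step 3: the limit $\rho\to0$ for the network.} At $\rho=0$ the Jacobian is block triangular. Each cell block has exponent $\lambda_\beta$, and the autoinducer block has exponent at most $-k_{s0}/\beta$. So for small $\beta$ the top exponent is $\lambda_\beta$. Step 1 and subadditivity give $\limsup_{\rho\to0}\lambda/\beta\le\lambda_\beta$.

For the lower bound we use the cocycle $\hat\Phi$ generated by ${\cal J}^\top$ along the reversed process, which has the same top exponent. At $\rho=0$, each production ratio is a sum of terms proportional to $e^{a\cdot y}$, where $y$ is the vector of log-concentrations. Constant terms aside, the vectors $a$ that occur are all distinct. If a subspace invariant under every ${\cal J}(y)^\top$ contains a vector with a nonzero entry at some species, it therefore contains all the vectors $a$ of that species. These have nonzero entries at the species that regulate it. Following the regulators backwards, we obtain the six vectors $a$ of some cell, and they span the coordinates of that cell. On this subspace $\hat\Phi$ has top exponent $\lambda_\beta$. So Lemma \ref{lFK} applies at $\rho=0$.

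For $\rho>0$, the Markov property applied to consecutive intervals of length $T$ gives
$$\lambda/\beta\ge T^{-1}\inf_{v(\cdot)}\E\log|\hat\Phi_Tv(y_0)|,$$
where the infimum is over measurable fields of unit vectors. By Lemma \ref{lFK} and convergence in total variation, the logarithm exceeds $(\lambda_\beta-\delta)T$ outside an event whose probability vanishes, uniformly in $v(\cdot)$, as $\rho\to0$ and then $T\to\infty$. The contribution of that event is negligible, because ${\cal J}$ is uniformly integrable. Thus $\lambda/\beta\to\lambda_\beta$ as $\rho\to0$, and Step 2 completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AHL} V. S. Afraimovich, S.-B. Hsu and H.-E. Lin. Chaotic behavior of three competing species of May--Leonard model under small periodic perturbations. {\em Int. J. Bifurcation Chaos} 11, 2001.
\bibitem{AX} S. T. Ariaratnam and W.-C. Xie. Lyapunov exponent and rotation number of a two-dimensional nilpotent stochastic system. {\em Dynam. Stability Systems} 5, 1990.
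\bibitem{Bax} P. H. Baxendale. Lyapunov exponents and shear-induced chaos for a Hopf bifurcation with additive noise. arXiv:2312.03962.
\bibitem{Bax26} P. H. Baxendale. Instability of a nonlinear oscillator with small friction and small additive noise. arXiv:2606.11389.
\bibitem{BG} P. H. Baxendale and L. Goukasian. Lyapunov exponents for small random perturbations of Hamiltonian systems. {\em Ann. Probab.} 30, 2002.
\bibitem{BBPS} J. Bedrossian, A. Blumenthal and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. {\em Invent. Math.} 227, 2022.
\bibitem{BEK} A. Bernard and A. El Kharroubi. R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\mathbb R^n$. {\em Stochastics Stochastics Rep.} 34, 1991.
\bibitem{BDH} M. Bramson, J. G. Dai and J. M. Harrison. Positive recurrence of reflecting Brownian motion in three dimensions. {\em Ann. Appl. Probab.} 20, 2010.
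\bibitem{CE} D. Chemnitz and M. Engel. Positive Lyapunov exponent in the Hopf normal form with additive noise. arXiv:2212.06547.
\bibitem{DG} B. Derrida and E. Gardner. Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions. {\em J. Physique} 45, 1984.
\bibitem{EL} M. B. Elowitz and S. Leibler. A synthetic oscillatory network of transcriptional regulators. {\em Nature} 403, 2000.
\bibitem{ELR} M. Engel, J. S. W. Lamb and M. Rasmussen. Bifurcation analysis of a stochastically driven limit cycle. {\em Comm. Math. Phys.} 365, 2019.
\bibitem{FK} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. {\em Israel J. Math.} 46, 1983.
\bibitem{GES} J. Garcia-Ojalvo, M. B. Elowitz and S. H. Strogatz. Modeling a synthetic multicellular clock: repressilators coupled by quorum sensing. {\em Proc. Natl. Acad. Sci. USA} 101, 2004.
\bibitem{LLLZ} Z. Lian, R. Liu, K. Lu and J. Zhang. Strange attractors in 2D stochastic Navier--Stokes equations. Part II: positivity of the top Lyapunov exponent. arXiv:2612.39534.
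\bibitem{LY} K. K. Lin and L.-S. Young. Shear-induced chaos. {\em Nonlinearity} 21, 2008.
\bibitem{MPS} J. Mallet-Paret and H. L. Smith. The Poincar\'e--Bendixson theorem for monotone cyclic feedback systems. {\em J. Dynam. Differential Equations} 2, 1990.
\bibitem{MMZ} I. P. Mari\~no, J. M\'iguez and A. Zaikin. An iterative importance sampler for Bayesian parameter estimation in stochastic models of multicellular clocks. arXiv:1512.03976.
\bibitem{ML} R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. {\em SIAM J. Appl. Math.} 29, 1975.
\bibitem{Mul} S. M\"uller, J. Hofbauer, L. Endler, C. Flamm, S. Widder and P. Schuster. A generalized model of the repressilator. {\em J. Math. Biol.} 53, 2006.
\bibitem{PW} M. A. Pinsky and V. Wihstutz. Lyapunov exponents of nilpotent It\^o systems. {\em Stochastics} 25, 1988.
\bibitem{Ullner} E. Ullner, A. Zaikin, E. I. Volkov and J. Garc\'ia-Ojalvo. Multistability and clustering in a population of synthetic genetic oscillators via phase-repulsive cell-to-cell communication. {\em Phys. Rev. Lett.} 99, 2007.
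\end{thebibliography}

\end{document}
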